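# The Optimal Cost of Unbiased Gradient Estimation for Distributionally Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how cheaply the gradient of a $\phi$-divergence constrained robust loss over $N$ examples can be estimated without bias. Ghosh and Squillante bounded the cost and variance of a multi-level estimator independently of $N$, for ambiguity radii of order $1/N$. We show that this is exactly the range in which such a bound needs no condition on the data. At a fixed radius and on non-degenerate data, the optimal product of expected cost and second moment is $\Theta(1)$ for the Kullback–Leibler divergence and for Cressie–Read divergences of order $\kappa<2$, is $\Theta(\log N)$ for $\chi^2$, and is $\Theta(N^{(\kappa-2)/(2\kappa-2)})$ for $\kappa>2$. The lower bounds cover all adaptive estimators. For $\kappa\le2$, our optimal estimators evaluate only one loss gradient.

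## 1 Introduction

Distributionally robust learning (DRL) replaces the average training loss with its worst case over reweightings of the data. The worst-case weights couple all the examples, so the mini-batch gradients used by stochastic gradient descent (SGD) are biased. Randomized multi-level Monte Carlo (MLMC) can remove this bias (Giles, 2008; Rhee and Glynn, 2015; Blanchet and Glynn, 2015). We find the least possible price of removing it, up to constant factors, and construct estimators that attain this price.

Our setting is that of Ghosh and Squillante (2020), including their convention that $N=2^K$. Let $U$ be the uniform distribution on the examples, and write $\mu f$ for the mean of $f$ under a distribution $\mu$. At a parameter $\theta$, let $z_n=l(\theta,\xi_n)$ and $g_n=\nabla_\theta l(\theta,\xi_n)$. For a radius $\rho>0$, the robust loss is
$$
R(\theta)=\max\{U[wz]:\ w\ge0,\ Uw=1,\ U\phi(w)\le\rho\}.\tag{1}
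$$
From now on $w$ denotes the maximizer and $P^*=(w_n/N)$ the worst-case distribution. The quantity to be estimated is
$$\Gamma=U[wg].$$
By Danskin's theorem, $\Gamma=\nabla R(\theta)$ when the losses are continuously differentiable and the maximizer is unique.

An *instance* is a list $(z_n,g_n)_{n\le N}$, normalized so that $z_n\in[0,1]$ and $U\|g\|^2\le1$. An *estimator* knows $N$, $\phi$ and $\rho$. It adaptively queries a random number $T$ of the pairs $(z_n,g_n)$ and returns a vector $G$. It is unbiased if $\mathbb EG=\Gamma$. We measure its efficiency by the product of $\mathbb ET$ and $\mathbb E\|G\|^2$, which is the factor that enters the standard complexity bounds for SGD.

Ghosh, Squillante and Wollega (2018) control the bias by growing the batch towards $N$. Ghosh and Squillante (2020, Theorems 4 and 5) randomize the batch size instead, and bound the expected cost and the variance independently of $N$. Their variance analysis assumes a decay rate for the variance of mini-batch robust gradients, smoothness of the losses, and
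$$
\rho<(1-1/N)\,\phi\big(N/(N-1)\big)+\phi(0)/N.\tag{2}
$$
For $\chi^2$ and Kullback–Leibler (KL), (2) forces $\rho=O(1/N)$, whereas their main experiments use $\rho=0.1$. Wang et al. (2023) analyze an unbiased estimator of the KL-robust value. For a uniform base distribution their radius is also $O(1/N)$, and their variance bound is polynomial in $N$.

Levy et al. (2020) allow fixed radii. Their MLMC estimator is unbiased for a mini-batch surrogate of the objective. For conditional value at risk and the $\chi^2$ *penalty*, its cost and second moment each carry a logarithm. They show that the direct extension to the $\chi^2$ *constraint* fails. Qi et al. (2022) and Zhang et al. (2024) optimize KL and Cressie–Read constrained objectives without unbiased estimates of $\nabla R$. Blanchet, Glynn and Pei (2019) debias smooth functions of means and solutions of smooth stochastic programs. Their smoothness hypotheses can fail for (1) once some weights vanish.

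Let $W_N$ be the optimal product of cost and second moment over the non-degenerate instances defined in Section 2. Our main result, Theorem 6, states that at every fixed nontrivial radius
$$
W_N\asymp\begin{cases}
1,&\kappa<2\quad\text{(KL, Hellinger, Burg, Jensen–Shannon)},\\
\log N,&\kappa=2\quad(\chi^2),\\
N^{(\kappa-2)/(2\kappa-2)},&\kappa>2.
\end{cases}\tag{3}
$$
The index $\kappa$ describes $\phi$ near zero. The upper bounds are uniform in $\rho$ and use none of the three assumptions listed above. Non-degeneracy cannot simply be dropped, since without it the optimal product is bounded only when $\rho=O(1/N)$.

The first line of (3) uses the antithetic cancellation of Blanchet and Glynn, and our work there is to make it uniform in $N$ and $\rho$. The other two lines need new estimators and lower bounds, and to our knowledge neither rate was known. All proofs are in the appendix.

## 2 DRL Algorithm

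The outer minimization uses the iteration $\theta_{t+1}=\theta_t-\alpha G_t$, where $G_t$ is a fresh call to Algorithm 1 below. We first describe the inner problem.

**Assumption 1.** The function $\phi$ is $C^3$ on $(0,\infty)$, with $\phi''>0$, $\phi(1)=\phi'(1)=0$ and $\phi(0)=\phi(0+)$. Put $u_0=\phi'(0+)$ and $u_\infty=\phi'(\infty)$. One of the following holds:

- $u_0=-\infty$, in which case we set $\kappa=1$.
- $\phi''(w)=w^{\kappa-2}H(w)$ for some $\kappa>1$ and some positive $H\in C^1[0,\infty)$.

The four divergences named in the first line of (3) have $\kappa=1$. The Cressie–Read divergence of order $\kappa>1$ has $H\equiv1$. We write $\rho_{\max}=\phi(0)+u_\infty\in(0,\infty]$. When $\rho\ge\rho_{\max}$, the divergence constraint in (1) is vacuous.

Let $\psi=(\phi')^{-1}$ on $(u_0,u_\infty)$. Set $\psi=0$ at and below the *cutoff* $u_0$, and $\psi=\infty$ from $u_\infty$ on. A *fit* of a distribution $\mu$ of losses is a pair $(a,\eta)$, with $a>0$, whose *score* $\hat u(z)=a(z-\eta)$ satisfies
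$$
\mu\psi(\hat u)=1,\qquad \mu\phi(\psi(\hat u))=\rho.\tag{4}
$$
These are the usual Lagrange conditions (Ben-Tal et al., 2013). When a fit exists, strict convexity makes $\psi(\hat u)$ the unique maximizer of (1) with base distribution $\mu$. When none exists, the divergence multiplier is zero and $\mu$ conditioned on the largest loss is feasible. We then select that maximizer.

**Definition.** An instance is *$\Lambda$-regular* if
$$
\max_nw_n\le\Lambda\qquad\text{and}\qquad\operatorname{Var}_{P^*}(z)\ge1/\Lambda.
$$
It is *interior* if, in addition, $\min_nw_n\ge1/\Lambda$.

Regular instances may have tied losses and zero weights. Simple conditions on the losses imply regularity, with $\Lambda$ independent of $N$.

**Proposition 1.**

1. For each $\sigma>0$ there are $\rho_0>0$ and $\Lambda$ such that every instance with $\operatorname{Var}_U(z)\ge\sigma^2$ is $\Lambda$-regular and interior for all $\rho\le\rho_0$.
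2. Suppose $u_\infty=\infty$. For each $\bar\rho<\infty$ there is $p>0$ with the following property. If no interval of length $\delta$ contains more than $pN$ losses, then the instance is $\Lambda(\phi,\bar\rho,\delta)$-regular for all $\rho\le\bar\rho$.

For an estimator and a class of instances, let $\bar T=\sup\mathbb ET$ and $\bar V=\sup\mathbb E\|G\|^2$, with suprema over the class. Define $W_N(\rho,\Lambda)$ as the infimum of $\bar T\bar V$ over estimators that are unbiased on the $\Lambda$-regular class. Define $W_N(\rho,\infty)$ in the same way for the class of all instances.

**Proposition 2.**

1. If $\rho\le A/N$, then $W_N(\rho,\infty)\le C(\phi,A)$.
2. If $\bar\rho<\rho_{\max}$, then $W_N(\rho,\infty)\ge c(\phi,\bar\rho)N\rho$ for all large $N$ and all $\rho\le\bar\rho$.

Thus, when $\phi(0)<\infty$, the regime (2) needs no further hypothesis. Any larger order of radius needs one.

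We now build the estimator. For a set $S$ of $2^k$ indices, let $\mu_S$ be its empirical distribution and $\hat u_S$ its fitted score. Any fixed rule may choose among several fits. The *plain weights* are
$$
Y_k(S;n)=\min\{\psi(\hat u_S(z_n)),\,2^k\},\qquad 1\le n\le N,\tag{5}
$$
with $Y_k=0$ if there is no fit. The fit uses the original radius $\rho$ and is evaluated outside $S$ as well. At the top level we always set $Y_K(S;n)=w_n$.

> **Algorithm 1: Unbiased robust gradient**
>
> 1. Draw a uniform index $I$ and an independent uniform $Z\in(0,1)$. Set $k=k_0$, $Q_{k_0}=1$ and $G=0$.
> 2. While $k\le K$ and $Z\le Q_k$:
>    - Draw a fresh uniform subset $S_k$ of size $2^k$.
>    - If $k=k_0$, set $\Delta_k(n)=Y_k(S_k;n)$. Otherwise split $S_k$ at random into halves $S_k^l,S_k^r$, and set
>      $$\Delta_k(n)=Y_k(S_k;n)-\tfrac12\big(Y_{k-1}(S_k^l;n)+Y_{k-1}(S_k^r;n)\big).$$
>    - Add $D_k/Q_k$ to $G$, where $D_k=\Delta_k(I)g_I$.
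>    - Choose $Q_{k+1}\in(0,Q_k]$ and increment $k$.
> 3. Return $G$.

We use three variants.

The **geometric variant** takes $k_0=0$, the plain weights, and $Q_k=r^k$.

The **batched variant** is the same, except that $D_k$ is the average of $\Delta_k(n)g_n$ over $2^k$ fresh independent uniform indices $n$.

The **masked variant** is for $\kappa=2$, where $\psi$ has a kink at the cutoff. Put
$$k_0=\lceil\log_2K\rceil,\qquad t_k=K^{1/6}2^{-k/2}.$$
Extend $\phi$ to negative arguments by its second-order Taylor polynomial at zero. Call the extension $\tilde\phi$ and let $\tilde\psi=(\tilde\phi')^{-1}$. For $\chi^2$, this is simply $\tilde\psi(u)=1+u/2$. For $k<K$, compute $Y_k(S;n)$ in three steps:

1. Form the mask $B_S=\{z:\hat u_S(z)-u_0>2t_k\}$.
2. Holding $B_S$ fixed, solve (4) again on $S$, with $\mathbf1_{B_S}(z)\tilde\psi(a(z-\eta))$ in place of $\psi(\hat u)$ and $\tilde\phi$ in place of $\phi$.
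3. Evaluate the resulting weight at $z_n$, and clip it to within $Kt_k$ of the plain weight (5).

If either fit does not exist, use the plain weight. The continuation probabilities depend on the data. With $\hat d=\hat u_{S_k}-u_0$, set
$$
\mathcal E_k=(\mu_{S_k}+\delta_{z_I})\big[\hat d^{\,2}\mathbf1\{|\hat d|\le6t_k\}\big],\qquad
Q_{k+1}=\min\{Q_k,\ 2^{-k}+K/N+\mathcal E_k\},\tag{6}
$$
where $\mathcal E_k=0$ if $S_k$ has no fit.

The reason for this design is as follows. Losses at the cutoff can make the plain $\Delta_k$ of order $2^{-k/2}$ at all levels, and the usual MLMC calculation then gives $\log^2N$. The mask confines the non-smooth effect of each example to five levels. Rule (6) keeps the continuation probability high enough until those levels have passed. The thresholding borrows from Hodges' superefficient estimator. Rule (6) is a form of Russian roulette, related in spirit to the adaptive sampling near a discontinuity of Giles and Haji-Ali (2019).

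No variant needs to know $\Lambda$. The geometric and masked variants evaluate the single gradient $g_I$ and otherwise use only loss values.

## 3 Theoretical Analysis

We establish unbiasedness, bound the cost and the second moment, and then show that the bounds are optimal. Assumption 1 is in force throughout. In Theorems 4 and 5, $C$ depends only on $\phi$, $\Lambda$ and $r$. For $\kappa>2$, write
$$\nu=\frac{\kappa-2}{2\kappa-2}.$$

**Proposition 3.** Every variant satisfies $\mathbb EG=\Gamma$ on every instance.

**Theorem 4.**

1. For $r<1/2$, the geometric and batched variants satisfy $\mathbb ET\le1+2/(1-2r)$.
2. For $\kappa=2$, the masked variant satisfies $\mathbb ET\le C\log N$ on $\Lambda$-regular instances.
3. For $\kappa>2$ and $r=2^{-1+\nu/2}$, the batched variant satisfies $\mathbb ET\le CN^{\nu/2}$.

Ghosh and Squillante charge $O(M\log M)$ time for solving an $M$-point inner problem. Under that convention, the expected running time in part 1 is also bounded independently of $N$.

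**Theorem 5.** On every $\Lambda$-regular instance the following hold.

- **(a)** Let $\beta=2-\kappa$ if $\kappa<2$. For an interior instance and any $\kappa$, one may take $\beta=1$. The geometric variant with $2^{-1-\beta}<r<1/2$ satisfies $\mathbb E\|G\|^2\le C$.
- **(b)** For $\kappa=2$, the masked variant satisfies $\mathbb E\|G\|^2\le C$.
- **(c)** For $\kappa>2$, the batched variant with $r=2^{-1+\nu/2}$ satisfies $\mathbb E\|G\|^2\le CN^{\nu/2}$.
- **(d)** For $\kappa=2$, suppose also that every interval of length $t\ge N^{-1/2}$ contains at most $\Lambda tN$ losses. Then the batched variant with $2^{-3/2}<r<1/2$ satisfies $\mathbb E\|G\|^2\le C$.

For KL, part (a) gives the range $r\in(1/4,1/2)$ of Ghosh and Squillante, now at fixed radii. Part (d) gives constant cost and variance for $\chi^2$ when the losses do not cluster. Over the whole regular class, the rates in (a)–(c) cannot be improved.

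**Theorem 6.** Fix $\rho\in(0,\rho_{\max})$. There is $\Lambda_0(\phi,\rho)$ such that, for every fixed $\Lambda\ge\Lambda_0$ and as $N=2^K\to\infty$,
$$
W_N(\rho,\Lambda)=\begin{cases}\Theta(1),&\kappa<2,\\ \Theta(\log N),&\kappa=2,\\ \Theta(N^\nu),&\kappa>2.\end{cases}
$$

Regular instances have $\|\Gamma\|^2\le Uw^2\le\Lambda$, so the variance and the second moment differ by at most $\Lambda$. Hence for $\chi^2$ at a fixed radius, no unbiased estimator has both bounded cost and bounded variance on this class. This is true already for losses affine in $\theta$, since these realize every instance.

The lower bounds use finite-difference versions, of first and second order, of the sequential Cramér–Rao inequality (Wolfowitz, 1947). A qualitative link between finite-variance unbiased estimation and differentiability was noted by Cesa-Bianchi, Shalev-Shwartz and Shamir (2010). We obtain the sharp logarithm by summing the second-order inequality over scales.

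Finally, the standard analysis of SGD (Ghadimi and Lan, 2013) applies to these estimators.

**Corollary 7.** Suppose $\nabla R$ is $L$-Lipschitz, $R(\theta_0)-\inf R\le R_0$, and the instance at every iterate is $\Lambda$-regular. With the appropriate variant, SGD attains $\min_t\mathbb E\|\nabla R(\theta_t)\|^2\le\epsilon^2$. The expected number of queries is $O(1+LR_0\epsilon^{-4})$ times the rate in (3).

## 4 Summary

At a fixed radius, the price of exact unbiasedness is set by the behavior of $\phi$ near zero, and $\chi^2$ is the critical case. The results are sharp in $N$. We have not optimized the dependence on $\Lambda$, and we report no experiments. For $\kappa>2$ the lower bound uses gradients that are bounded in mean square, and we leave open the rate under a uniform bound. The lower bounds concern unbiased estimation and do not restrict optimization methods that tolerate bias.

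## Appendix A: Algorithm and Analysis

Positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They depend only on the parameters allowed in the statement being proved.

### A.1 DRL Algorithm

For a distribution $\mu$ on the losses of an instance, let
$$\varepsilon(\mu)=\sup_t|\mu(z\le t)-U(z\le t)|.$$
Summation by parts gives $|\mu f-Uf|\le\operatorname{TV}(f)\,\varepsilon(\mu)$, where $\operatorname{TV}(f)$ is the total variation of $f$ over the range of the losses.

**Lemma 8.** If $S$ is a uniform subset of size $M$, then $\mathbb P(\varepsilon(\mu_S)>t)\le3e^{-Mt^2}$. In particular, $\mathbb E\,\varepsilon(\mu_S)^q\le C_qM^{-q/2}$ for $q>0$.

*Proof.* We use the comparison argument of Hoeffding (1963). Draw independent uniform indices. Let $S$ consist of the first $M$ distinct values, and let $\mu'$ be the empirical distribution of the first $M$ draws. By symmetry, $\mathbb E[\mu'\mid S]=\mu_S$.

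The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P(\varepsilon(\mu')>t)\le2e^{-2Mt^2}$. Integrating gives $\mathbb Ee^{M\varepsilon(\mu')^2}\le3$. Jensen's inequality transfers this bound to $\mu_S$, and Markov's inequality finishes the proof. ∎

Fix a $\Lambda$-regular instance. Since $\operatorname{Var}_{P^*}(z)>0$, the distribution $U$ has a fit $(s,\eta^*)$. We identify each loss with $v=z-\eta^*$, so its true score is $u=sv$ and its weight is $w=\psi(sv)$. Because $Uw=1=\psi(0)$, the interval $\mathcal V=[\min v_n,\max v_n]$ contains zero and lies in $[-1,1]$.

Put $e(v)=(1,v)^\top$. The matrix $U[wee^\top]$ has determinant $\operatorname{Var}_{P^*}(z)\ge1/\Lambda$ and trace at most 2. Its least eigenvalue is therefore at least $1/(2\Lambda)$. Let $\mathcal A=\{v\in\mathcal V:\psi(sv)\ge1/(8\Lambda)\}$. Points outside $\mathcal A$ contribute at most $1/(4\Lambda)$ in norm, and $w\le\Lambda$, so
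$$
U[\mathbf1_{\mathcal A}ee^\top]\succeq(4\Lambda^2)^{-1}\mathrm{Id}.\tag{7}
$$
Testing (7) on $(-v',1)$, for a loss $v'\in\mathcal A$, shows that $\mathcal A$ contains two losses at least $1/(2\Lambda)$ apart. Hence $s\le2\Lambda[\phi'(\Lambda)-\phi'(1/(8\Lambda))]\le C$. All true scores thus lie in the compact interval $[-C,\phi'(\Lambda)]$.

Write a candidate fit as $(s/(1+x_2),\,\eta^*+x_1)$ with $x_2>-1$. Its score is $sy$, where
$$
y=y_x(v)=\frac{v-x_1}{1+x_2}=v-e(v)^\top x+O(|x|^2).\tag{8}
$$
Equations (4) become $\mu F(x,\cdot)=0$, with
$$
F(x,v)=\left(\frac{1-\psi(sy)}s,\ \frac{\rho-\phi(\psi(sy))}{s^2}\right)^{\!\top}.
$$
The powers of $s$ make our estimates uniform as $\rho\to0$. The map $F(\cdot,v)$ is the gradient of
$$\Phi(x,v)=x_1/s+(1+x_2)\big(\rho+\phi^*(sy)\big)/s^2,$$
where $\phi^*$ is the convex conjugate of $\phi$. This function is convex in $x$, being a perspective of $\phi^*$ plus an affine term. Wherever $\psi$ is differentiable,
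$$
\partial_xF(x,v)=\frac{\psi'(sy)}{1+x_2}\,e(y)e(y)^\top.\tag{9}
$$
We omit the argument $v$ when integrating.

**Lemma 9.** There is $\varepsilon_0>0$ such that every $\mu$ with $\varepsilon=\varepsilon(\mu)\le\varepsilon_0$ has exactly one fit. It satisfies $|x|\le C\varepsilon$ and $\sup_{\mathcal V}|\hat u-u|\le C\varepsilon$, and its weights on $\mathcal V$ are at most $2\Lambda$.

*Proof.* On the compact range of scores, $|\psi(u)-1|\le C|u|$. Convexity gives $\phi(\psi(u))\le u(\psi(u)-1)\le Cu^2$, and so $\rho\le Cs^2$. Thus $F(0,\cdot)$ is bounded by $C$. Each coordinate is monotone on either side of zero, so its variation is also at most $C$. Since $UF(0)=0$, we get $|\mu F(0)|\le C\varepsilon$.

Choose a small constant $\delta_0$. For $|x|\le\delta_0$, the weights $\psi(sy)$ are at most $2\Lambda$ on $\mathcal V$ and at least $1/(16\Lambda)$ on $\mathcal A$. In particular, $\psi'(sy)\ge c$ on $\mathcal A$. By (7) and (9), the function $\mu[\mathbf1_{\mathcal A}\Phi]$ is $c$-strongly convex on this ball when $\varepsilon_0$ and $\delta_0$ are small. The remaining part of $\mu\Phi$ is convex.

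The minimizer of $\mu\Phi$ over the ball therefore has $|x|\le|\mu F(0)|/c\le C\varepsilon<\delta_0$, after decreasing $\varepsilon_0$ if necessary. It is a stationary point. Global convexity and local strong convexity exclude any other. The bound on the scores follows from (8). ∎

### A.2 Proofs of Propositions 1 and 2

*Proposition 1, part 1.* Let $a_0=\min\{\phi'(2),-\phi'(1/2)\}$. For $0<a\le a_0$ there is a unique $\eta(a)\in[0,1]$ with $U\psi(a(z-\eta(a)))=1$, and it is continuous in $a$. The corresponding weights lie in $[1/2,2]$.

Their divergence tends to zero as $a\to0$. At $a=a_0$ it is at least a constant times their variance, hence at least $c\sigma^2=:\rho_0$. Every $\rho\le\rho_0$ therefore has a fit of this form, and $\operatorname{Var}_{P^*}(z)\ge\sigma^2/2$.

*Part 2.* Choose $L\ge1$ with $\phi(w)\ge8\bar\rho w$ for $w\ge L$, and set $p=1/(8L)$. Then $P^*(w>L)\le1/8$, so every interval of length $\delta$ has $P^*$-mass at most $1/4$. Consequently $\operatorname{Var}_{P^*}(z)\ge3\delta^2/16$, and a fit $(s,\eta^*)$ exists with $\eta^*\in[0,1]$.

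The set $\{1/4\le w\le L\}$ has $P^*$-mass at least $5/8$, so it contains two losses at least $\delta$ apart. Hence $s\le(\phi'(L)-\phi'(1/4))/\delta$, and $\max w_n\le\psi(s)\le C$. ∎

*Proposition 2, part 1.* Each weight has $\phi(w_n)\le A$, so the weights are bounded. On bounded sets $\phi(w)\ge c(w-1)^2$, which gives $\|\Gamma-Ug\|^2\le U(w-1)^2\le C/N$. The estimator
$$G=g_I+N\,\mathbf1\{Z\le1/N\}\,(\Gamma-Ug)$$
is unbiased, with $\mathbb ET\le2$ and $\mathbb E\|G\|^2\le C$.

*Part 2.* All our lower bounds use scalar gradients. First, every nonempty class considered here satisfies
$$\bar T\bar V\ge1.\tag{10}$$
Indeed, runs on $g\equiv1$ and $g\equiv-1$ agree when no query is made. Cauchy–Schwarz then gives $2\le2\sqrt{\bar V\,\mathbb P(T\ge1)}$. We may therefore assume $N\rho\ge1$.

Let half of the examples be $(\delta,1)$ and half be $(0,-1)$. The optimal weights are $1\pm b$, where $b\ge c\sqrt\rho$ does not depend on $\delta$. Thus $\Gamma=b$.

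Replace example $n$ by $(1,0)$, and call the new target $\Gamma_n$. For large $N$ a point mass is infeasible, since its divergence tends to $\rho_{\max}$. At $\delta=0$ the modified instance therefore has a fit, and its unique maximizer weights the other $N-1$ examples equally. By compactness, the maximizers converge to this one as $\delta\to0$. For small $\delta$ we thus have $|\Gamma_n|\le3/N$ for every $n$.

On the original instance some index $n$ is queried with probability at most $\bar T/N$. The two runs agree unless it is queried, so
$$c\sqrt\rho-3/N\le|\Gamma-\Gamma_n|\le2\sqrt{\bar V\bar T/N}.$$
Since $\rho\ge1/N$, the claim follows for large $N$. ∎

### A.3 Proof of Proposition 3

Generate the samples for all levels in advance, independently of $Z$. Then
$$G=\sum_{k=k_0}^KD_k\mathbf1\{Z\le Q_k\}/Q_k.$$
Integrating over $Z$ gives $\mathbb EG=\sum_k\mathbb ED_k$, even when the $Q_k$ depend on the samples. Each half of $S_k$ is a uniform subset of size $2^{k-1}$, so $\sum_k\mathbb E\Delta_k(n)$ telescopes to $w_n$. The indices at which $\Delta_k$ is evaluated are uniform and independent of $S_k$. Hence $\mathbb EG=U[wg]$. ∎

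### A.4 Proof of Theorem 4

Parts 1 and 3 follow from $\mathbb ET\le1+2\sum_{k=0}^K(2r)^k$. The claim about running time follows from $\sum_kk(2r)^k<\infty$.

For the masked variant we may assume that $K$ exceeds a constant depending on $\phi$ and $\Lambda$. For smaller $K$, the cost, the $|Y_k|$ and the $1/Q_k$ are all bounded. For $k\ge k_0$ we have
$$
2^kt_k^2=K^{1/3},\qquad t_k\le K^{-1/3},\qquad2^kt_k^3\le1.\tag{11}
$$
Let $d(v)=sv-u_0$. By Lemma 9 there is $c_1\in(0,1/2]$ such that, for all small $t$,
$$
\varepsilon(\mu)\le c_1t\quad\Longrightarrow\quad\sup_{\mathcal V}|\hat d-d|\le t/2.\tag{12}
$$
Under the same condition, $\mu$ and $U$ differ by at most $t$ on every interval.

When $\varepsilon(\mu_{S_k})\le c_1t_k$, Lemma 9 and (12) give
$$
\mathcal E_k\le2(\mu_{S_k}+\delta_{z_I})\big[d^2\mathbf1\{|d|\le7t_k\}\big]+C\varepsilon(\mu_{S_k})^2.
$$
The complementary event has probability at most $3e^{-cK^{1/3}}$, and $\mathcal E_k\le72t_k^2$ always. By (11) and Lemma 8,
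$$\mathbb E\mathcal E_k\le4U\big[d^2\mathbf1\{|d|\le7t_k\}\big]+C2^{-k}.$$
For each real $d$, summing a geometric series gives $\sum_k2^kd^2\mathbf1\{|d|\le7t_k\}\le98K^{1/3}$. Therefore
$$
\mathbb ET\le1+2^{k_0}+\sum_{k=k_0}^{K-1}2^{k+1}\big(2^{-k}+K/N+\mathbb E\mathcal E_k\big)\le CK.\qquad∎
$$

### A.5 Proof of Theorem 5

For the geometric and masked variants, condition on $I$ and put
$$\sigma_k^2=\mathbb E[\Delta_k(I)^2\mid I],\qquad m_k=\mathbb E[1/Q_k\mid I].$$
For $i\le k$, integrating over $Z$ turns the $(i,k)$ term of $\|G\|^2$ into $\langle D_i,D_k\rangle/Q_i$. Given $I$, the levels are independent and $Q_i$ depends only on levels below $i$. Hence
$$
\mathbb E[\|G\|^2\mid I]\le2\|g_I\|^2\sum_{k_0\le i\le k\le K}m_i\sigma_i\sigma_k.\tag{13}
$$
It suffices to bound the sum uniformly in $I$.

For the batched variant, (13) holds without the conditioning and without the factor $\|g_I\|^2$, now with $\sigma_k^2=\mathbb E\|D_k\|^2$. Splitting $D_k$ into its conditional mean and its fluctuation gives
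$$
\sigma_k^2\le\mathbb E\,U[\Delta_k^2]+2^{-k}\,\mathbb E\max_n\Delta_k(n)^2.\tag{14}
$$

The plain weights are at most $2^k$. By Lemma 8, the event $\varepsilon(\mu_S)>\varepsilon_0$ therefore contributes $O(2^{-qk})$ to any fixed moment, for every $q$. The finitely many levels with $2^k<4\Lambda$ affect only constants. In parts (a), (c) and (d) we may thus work on the event that Lemma 9 applies and the cap in (5) is inactive.

**Part (a).** On the relevant compact range of scores, $\psi'$ is $\beta$-Hölder and has bounded variation. For $\kappa=1$, or for an interior instance, this holds because $\psi$ is $C^2$ there. For $1<\kappa<2$ it follows from $\psi'=\psi^{2-\kappa}/H(\psi)$, which is valid across the cutoff.

Let $J=U\partial_xF(0)$. By (7) and (9), $J\succeq c\,\mathrm{Id}$. Taylor expansion and Lemma 9 give
$$0=\mu F(x)=\mu F(0)+Jx+O(\varepsilon^{1+\beta}).$$
By (8), uniformly on $\mathcal V$,
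$$
\psi(\hat u)=\Pi(\mu)+O(\varepsilon^{1+\beta}),\qquad
\Pi(\mu)=w+s\psi'(u)\,e^\top J^{-1}\mu F(0).\tag{15}
$$
The map $\Pi$ is affine, and $\mu_{S_k}$ is the average of the empirical distributions of its halves. So $\Pi$ cancels in $\Delta_k$, and Lemma 8 gives $\sigma_k\le C2^{-(1+\beta)k/2}$. Since $m_i=r^{-i}$ and $r<1/2$, the sum in (13) is at most $C\sum_k(2^{-1-\beta}/r)^k\le C$.

**Part (b).** As in Section A.4, take $K$ large. Define
$$
\mathcal W_k=\{v\in\mathcal V:t_k<d(v)\le5t_k\},\qquad
\omega_k=U(\mathcal W_k)+\mathbf1\{v_I\in\mathcal W_k\},\qquad
b_k=\omega_k+t_k+1/K.
$$
Each point lies in at most five of the windows $\mathcal W_k$, so $\sum_kb_k\le C$.

*Step 1: the level differences.* We show that
$$
\sigma_{k_0}\le C,\qquad\sigma_k\le Ct_kb_k\quad(k_0<k<K),\qquad\sigma_K\le Ct_K.\tag{16}
$$
Fix $k$ and write $t=t_k$. Consider any $\mu$ with $\varepsilon(\mu)\le c_1t$, and any mask $B$ that satisfies, within $\mathcal V$,
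$$
\{d>5t\}\subseteq B\subseteq B^\circ:=\{d>t\}.\tag{17}
$$
The following estimates are deterministic, so $B$ may depend on $\mu$.

Let $\tilde F$ be $F$ with $\tilde\phi,\tilde\psi$ in place of $\phi,\psi$. The masked equations are $\mu F^B(x)=0$, where $F^B=\tilde F$ on $B$ and
$$F^B=\big(1/s,\ (\rho-\phi(0))/s^2\big)^\top\quad\text{off }B.$$
In both cases $F^B(\cdot,v)$ is the gradient of a convex function, and its Jacobian is Lipschitz near zero.

For large $K$ we have $\mathcal A\subseteq B$ and $5t\le|u_0|/2$. If some $v\in\mathcal V$ has $d(v)\le5t$, then $s\ge|u_0|/2$. So the factors $1/s$ and $1/s^2$ are bounded whenever the mask removes a point. At $x=0$, masking changes only weights with $0<d\le5t$, and these are $O(t)$. It follows that
$$
|\mu F^B(0)|\le Ct,\qquad|\mu F^B(0)-\mu F^{B^\circ}(0)|\le Ct\big(U(\mathcal W_k)+t\big).
$$
The strong convexity argument of Lemma 9 now gives a unique masked fit, with $|x|\le Ct$.

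Put $J^\circ=U\partial_xF^{B^\circ}(0)\succeq c\,\mathrm{Id}$. The function $\partial_xF^{B^\circ}(0,\cdot)$ has bounded variation, and the two masks differ only on $\mathcal W_k$. Hence $\mu\partial_xF^B(0)=J^\circ+O(t+U(\mathcal W_k))$. Expanding the masked equations gives
$$x=-(J^\circ)^{-1}\mu F^{B^\circ}(0)+O\big(t(t+U(\mathcal W_k))\big).$$
On $\mathcal W_k$ we have $\tilde\psi(sy_x)=O(t)$. The masked weight therefore satisfies
$$
\mathbf1_B\tilde\psi(sy_x)=\Pi_k(\mu)+O\big(t\,[t+U(\mathcal W_k)+\mathbf1_{\mathcal W_k}]\big),\tag{18}
$$
where
$$\Pi_k(\mu)=\mathbf1_{B^\circ}\big[w+s\tilde\psi'(u)\,e^\top(J^\circ)^{-1}\mu F^{B^\circ}(0)\big].$$
The map $\Pi_k$ is affine in $\mu$ and does not depend on $B$. Both the masked and the plain weights are within $Ct$ of $w$, so the clipping is inactive for large $K$.

Suppose that $S_k$ and its two halves all have $\varepsilon\le c_1t_k$. Since $t_{k-1}=\sqrt2\,t_k$, (12) shows that all three masks satisfy (17) with the same $t=t_k$. For $k_0<k<K$, the term $\Pi_k$ then cancels in $\Delta_k$, leaving $|\Delta_k(I)|\le Ct_k(t_k+\omega_k)$.

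The complementary event has probability at most $9e^{-cK^{1/3}}$. The clipping, together with Lemmas 8 and 9, bounds the $L^4$ norm of $Y_k(S;I)-w_I$ by $CKt_k$. By Hölder's inequality, this event contributes at most $CKt_ke^{-cK^{1/3}}\le Ct_k/K$ to $\sigma_k$. This proves the middle bound in (16).

The same two estimates bound the $L^2$ norm of $Y_k(S;I)-w_I$ by $Ct_k$ for $k_0\le k<K$. This gives the other two bounds in (16).

*Step 2: the continuation probabilities.* We show that
$$m_kt_k^2b_k\le C\qquad(k_0<k<K).\tag{19}$$
Rule (6) gives $m_k\le2^k$, so $m_kt_k^2(t_k+1/K)\le2$ by (11). This proves (19) when $\omega_k\le2t_k$.

Suppose $\omega_k>2t_k$, and let $k_0\le i<k$. If $\varepsilon(\mu_{S_i})\le c_1t_k$, then by (12) the level-$i$ fit has $t_k/2\le\hat d\le6t_i$ on $\mathcal W_k$. In that case
$$\mathcal E_i\ge\tfrac14t_k^2(\omega_k-t_k)\ge\tfrac18t_k^2\omega_k.$$
It follows that
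$$
\frac1{Q_k}\le1+\frac8{t_k^2\omega_k}+\sum_{i=k_0}^{k-1}2^i\,\mathbf1\{\varepsilon(\mu_{S_i})>c_1t_k\}.
$$
By Lemma 8, the last sum has mean at most $3\sum_i2^ie^{-c_1^22^it_k^2}\le C/t_k^2$. Since $\omega_k\le2$, we obtain $m_kt_k^2\omega_k\le C$, and (19) follows.

*Step 3: summation.* Bounds (16) and (19), together with $m_{k_0}=1$, give $m_i\sigma_i\le C/t_i$ for $i<K$. The same holds for $i=K$, because $m_K\le N/K$ and $Nt_K^2=K^{1/3}$. Hence $\sum_{i\le k}m_i\sigma_i\le C/t_k$. The sum in (13) is then at most
$$
\sigma_{k_0}^2+C\sum_{k>k_0}\sigma_k/t_k\le C+C\sum_kb_k\le C.
$$

**Part (c).** Let $\gamma=1/(\kappa-1)$, so that $\nu=(1-\gamma)/2$. On bounded sets, $\phi'(b)-\phi'(a)\ge c(b-a)^{\kappa-1}$ for $b\ge a\ge0$. Thus $\psi$ is locally $\gamma$-Hölder, and $\hat w=\psi(\hat u)$ satisfies $\max|\hat w-w|\le C\varepsilon^\gamma$.

The mean error is smaller. Put
$$w^\dagger=\psi\big(u_0+(u-u_0)/(1+x_2)\big).$$
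Above the cutoff, $(u-u_0)\psi'(u)=(\phi'(w)-u_0)/\phi''(w)$ is bounded. Therefore $|w^\dagger-w|\le C\varepsilon$. The scores defining $\hat w$ and $w^\dagger$ differ by a constant, so $\hat w-w^\dagger$ has one sign. Using $\mu\hat w=1=Uw$, we get
$$
U|\hat w-w^\dagger|=|U\hat w-Uw^\dagger|\le|U\hat w-\mu\hat w|+|Uw-Uw^\dagger|\le C\varepsilon.
$$
The last step uses that $\hat w$ is monotone and bounded.

Multiplying the two error bounds gives $U(\hat w-w)^2\le C\varepsilon^{1+\gamma}$. By (14), $\sigma_k\le C2^{-k(1+\gamma)/4}$. Here $m_i=2^{i(3+\gamma)/4}$, so $m_i\sigma_i\le C2^{i/2}$. The sum in (13) is at most $C\sum_{k\le K}2^{k(1-\gamma)/4}\le CN^{\nu/2}$.

**Part (d).** Set $\psi'=0$ at the cutoff. Then $\psi'$ has bounded variation and is Lipschitz on each side of $u_0$. The first-order expansions of $F(x,v)$ and $\psi(sy_x(v))$ have remainder $O(|x|^2+|x|\mathbf1\{|d|\le C|x|\})$.

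For small $\varepsilon$, the set $\{v\in\mathcal V:|d|\le C\varepsilon\}$ is empty unless $s\ge|u_0|/2$. It is therefore an interval of length $O(\varepsilon)$, and its mass under $U$ or $\mu$ is $O(\varepsilon+N^{-1/2})$. The derivation of (15) now gives
$$|\psi(\hat u)-\Pi(\mu)|\le C\varepsilon\big(\varepsilon+N^{-1/2}+\mathbf1\{|d|\le C\varepsilon\}\big).$$
After $\Pi$ cancels, (14) gives $\sigma_k^2\le C2^{-3k/2}$. The summation in part (a), with $\beta=1/2$, completes the proof. ∎

### A.6 Proof of Theorem 6

The upper bounds follow from Proposition 3 and Theorems 4 and 5. In the lower bounds, constants depend only on $\phi$ and $\rho$.

**Base instances.** Since $\rho<\rho_{\max}$, there is a power of two $p\le1/4$ with
$$(1-2p)\phi(0)+p\,\phi(1/(3p))+p\,\phi(2/(3p))>\rho.$$
Let $0\le\pi\le\bar\pi$, where $\bar\pi\le p$ is small. Take four types of examples, numbered $0,\dots,3$, with proportions $(\pi,1-2p-\pi,p,p)$. Give them the weights
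$$
(w_0,w_1,w_2,w_3)=\frac{1-\alpha}{1-\pi}(0,1,1,1)+\alpha\Big(0,0,\frac1{3p},\frac2{3p}\Big),
$$
which have mean one. For $\kappa<2$ we use only $\pi=0$.

The divergence is convex in $\alpha$, is below $\rho$ at $\alpha=0$, and is above $\rho$ at $\alpha=1$. It therefore equals $\rho$ at a unique $\alpha\in(0,1)$, which is continuous in $\pi$. At this value $0<w_1<w_2<w_3$.

Take as losses the scores $\phi'(w_i)$, rescaled increasingly and affinely onto $[0,1]$, omitting type 0 when $\kappa<2$. Then (4) holds, so these weights are optimal. By compactness, the instances are $\Lambda_1$-regular for some $\Lambda_1$ independent of $\pi$ and $N$. Set $\Lambda_0=2\Lambda_1$. The regular class is nonempty for large $N$, so (10) settles the case $\kappa<2$.

**Perturbations.** Let $\kappa\ge2$. Type 0 lies exactly at the cutoff. Let $J$ be the contribution of types 1, 2 and 3 to $U\partial_xF(0)$, which is uniformly positive definite. Put
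$$f_j=F(0,v_j)-F(0,v_1),\qquad j=2,3.$$
These two vectors are linearly independent, because three points on the graph of a strictly convex function are not collinear. So for some $j$, the number $\lambda=s\,e(v_0)^\top J^{-1}f_j$ is nonzero at $\pi=0$. Fix this $j$, and decrease $\bar\pi$ so that $|\lambda|\ge c$ for all $\pi\le\bar\pi$.

Now take $\pi>0$. *Instance $h$* is obtained by changing $hN$ examples from type 1 to type $j$, with negative $h$ meaning the reverse change. For $|h|$ below a small constant, Lemma 9 gives its fit $x=O(|h|)$, and the instance is $\Lambda_0$-regular.

Let $w_0(h)$ be the weight of type 0 in instance $h$. The function $F$ is smooth at types 1, 2 and 3, and $\phi$ is Lipschitz near zero. The fit equations therefore read
$$0=Jx+hf_j+O\big(\pi w_0(h)+h^2\big).$$
By (8), the score of type 0 minus $u_0$ equals $\lambda h+O(\pi w_0(h)+h^2)$. This difference is also at most $\phi'(w_0(h))-u_0\le Cw_0(h)^{\kappa-1}$. For the sign of $h$ with $\lambda h>0$, we obtain $c|h|\le w_0(h)^{\kappa-1}+\pi w_0(h)$.

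Give type 0 the gradient $\pi^{-1/2}$ and all other types the gradient zero. Then $Ug^2=1$, and the target is $\Gamma(h)=\sqrt\pi\,w_0(h)\ge0$. With $\gamma=1/(\kappa-1)$, we have shown that for small $h>0$,
$$
\Gamma(0)=0,\qquad\Gamma(h)+\Gamma(-h)\ge c\sqrt\pi\,\min\{h^\gamma,h/\pi\}.\tag{20}
$$

**Information bounds.** Present each instance in uniformly random order. This preserves unbiasedness and the bounds $\bar T,\bar V$. We may assume that no index is queried twice. Whatever the query rule, the observed types are then draws without replacement from an urn. Continue these draws beyond $T$, and let $\mathcal F_t$ be generated by the estimator's internal randomness and the first $t$ types. Then $T$ is a stopping time and $G$ is $\mathcal F_T$-measurable. Write $\mathbb P_h,\mathbb E_h$ for instance $h$.

**Lemma 10.** Let $h$ be a sufficiently small power of two with $h^{-2}\le pN/2$. Then
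$$
|\Gamma(h)+\Gamma(-h)-2\Gamma(0)|^2\le C\bar Vh^4\,\mathbb E_0\big[\min\{T,h^{-2}\}^2\big],\tag{21}
$$
$$
|\Gamma(\pm h)-\Gamma(0)|^2\le C\bar Vh^2\,\mathbb E_0T.\tag{22}
$$

*Proof.* Let $n_1$ and $n_j$ be the numbers of examples of types 1 and $j$ that remain in instance 0 before draw $t$. Put $\zeta_t=-hN/n_1$ if that draw has type 1, $\zeta_t=hN/n_j$ if it has type $j$, and $\zeta_t=0$ otherwise.

For $t\le h^{-2}$ we have $n_1,n_j\ge pN/2$. Thus $|\zeta_t|\le2h/p\le1/2$, and $\mathbb E_0[\zeta_t\mid\mathcal F_{t-1}]=0$. On $\mathcal F_t$, the law $\mathbb P_{\pm h}$ has density
$$L_t^\pm=\prod_{i\le t}(1\pm\zeta_i)$$
with respect to $\mathbb P_0$.

Let $\tau$ be the minimum of $T$, $h^{-2}$, and the first time that $L^+$ or $L^-$ exceeds 2. Put $b=h^4\mathbb E_0\tau^2$. Up to time $\tau$, both martingales are at most 3 and have increments bounded by $Ch$.

The Burkholder–Davis–Gundy inequality (Burkholder, 1973) bounds the fourth moment of the maximum of a centered martingale by a constant times the second moment of its quadratic variation. It gives
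$$\mathbb E_0\max_{t\le\tau}|L_t^\pm-1|^4\le Cb.\tag{23}$$
The martingale $X_t=L_t^++L_t^--2$ has increments $\zeta_t(L_{t-1}^+-L_{t-1}^-)$. By orthogonality, Cauchy–Schwarz and (23),
$$
\mathbb E_0X_\tau^2\le Ch^2\,\mathbb E_0\Big[\tau\max_{t\le\tau}|L_t^+-L_t^-|^2\Big]\le Cb.
$$

On the event $\Omega=\{T>\tau\}\in\mathcal F_\tau$, either $\tau=h^{-2}$ or one of $L^\pm_\tau$ exceeds 2. Markov's inequality and (23) give $\mathbb P_0(\Omega)\le Cb$. Also $\mathbb P_{\pm h}(\Omega)\le3\mathbb P_0(\Omega)$. Under each of the three laws, $\Omega$ therefore contributes at most $C\sqrt{\bar Vb}$ to the mean of $G$.

Since $G\mathbf1_{\Omega^c}$ is $\mathcal F_\tau$-measurable,
$$\mathbb E_{\pm h}[G\mathbf1_{\Omega^c}]=\mathbb E_0[G\mathbf1_{\Omega^c}L_\tau^\pm].$$
The second difference of $\Gamma$ is thus $\mathbb E_0[G\mathbf1_{\Omega^c}X_\tau]+O(\sqrt{\bar Vb})$, and Cauchy–Schwarz gives (21). The same decomposition gives (22), using $\mathbb E_0(L_\tau^\pm-1)^2\le Ch^2\mathbb E_0T$ and $b\le h^2\mathbb E_0T$. ∎

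**The case $\kappa=2$.** Fix a power of two $\pi\le\bar\pi$, independent of $N$. For each $h=2^{-i}$ allowed in Lemma 10, (20) and (21) give
$$c\le\bar V\,\mathbb E_0\min\{4^{-i}T^2,\,4^i\}.$$
There are at least $K/2-C$ such values of $i$, and all the expectations refer to the same instance. For every $T\ge0$,
$$\sum_i\min\{4^{-i}T^2,4^i\}\le8T/3.$$
Summing over $i$ gives $\bar V\bar T\ge c\log N$.

**The case $\kappa>2$.** Let $h$ be the smallest power of two with $h^{-2}\le pN/2$. Let $\pi$ be a power of two within a factor 2 of $h^{1-\gamma}$. For large $N$, all type counts are integers and $\pi\le\bar\pi$. By (20), one of $\Gamma(\pm h)$ is at least $ch^{(1+\gamma)/2}$. Then (22) gives
$$\bar V\bar T\ge ch^{\gamma-1}\ge cN^{(1-\gamma)/2}=cN^\nu.\qquad∎$$

### A.7 Proof of Corollary 7

Let $\bar V$ be the bound from Theorem 5. Smoothness and unbiasedness give
$$\mathbb ER(\theta_{t+1})\le\mathbb ER(\theta_t)-\alpha\,\mathbb E\|\nabla R(\theta_t)\|^2+L\alpha^2\bar V/2.$$
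Take $\alpha=\epsilon^2/(L\bar V)$ and sum over $\lceil2LR_0\bar V\epsilon^{-4}\rceil$ iterations. The average of $\mathbb E\|\nabla R(\theta_t)\|^2$ is then at most $\epsilon^2$. Theorem 4 bounds the expected number of queries in each iteration. ∎
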